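# The Price of Preconditioning in Byzantine-Resilient Decentralized Proximal Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-penalized aggregation resists Byzantine agents by capping the force that each neighbor can exert. The algorithm *RED-SEGA* combines it with gradient sketching and local preconditioners. The preconditioners do not appear in the penalized problem, and they do not move the point at which a constant attack settles. This paper asks whether they nevertheless cost resilience, and which of them do. For the Euclidean penalty and preconditioners of condition number $\kappa$, we prove that the worst-case steady-state squared error is multiplied by a factor between $\frac14\ln\kappa$ and $1+\frac14\ln\kappa$. The previous guarantee was polynomial in $\kappa$. We also determine the price of every individual preconditioner shared by equally exposed agents, up to factors that depend only on the network. It is of order $1+J$, where $J$ is the largest integer such that $J$ eigenvalues are at least $e^J$ times the smallest one. Thus one very large eigenvalue has a bounded cost, whereas one very small eigenvalue can incur the full logarithm. The upper bounds cover arbitrary convex regularizers and different preconditioners at different agents. Finally, large errors occupy an exponentially small fraction of the iterations, and local averaging removes them.

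## I. Introduction

### A. Literature Review

Total-variation penalties were proposed for robust consensus in [2]. They were extended to Byzantine-resilient stochastic optimization with a server in [3], and over static and time-varying networks in [4]. Hu *et al.* [1] added the gradient sketches of *SEGA* [5], proximal steps, and a preconditioner $W_i$ at each agent. Their error bound for the resulting algorithm, *RED-SEGA*, grows polynomially with the conditioning of the $W_i$. No lower bound accompanies it.

Byzantine influence can be viewed as a gradient error [6]. Bounded gradient errors have been studied through input-to-state stability [7], [8] and energy gains [9]. To our knowledge, these theories do not give the sharp dependence of the peak error on the metric.

The closest techniques concern the last iterate of the subgradient method. Zamani and Glineur [10] found its exact logarithmic dependence on the horizon, in which a coefficient $\frac14$ also appears. Beretta *et al.* [11] showed that the dimension caps this logarithm. That loss comes from discretization and is proportional to the step-size. The loss studied here persists as the step-size vanishes, and it already occurs for quadratic objectives.

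### B. Motivations and Challenges

A constant attack shifts the equilibrium of *RED-SEGA* by an amount that does not depend on the preconditioners. A time-varying attack can do more, because a preconditioner makes different directions relax at different speeds. This leads to our question: *how much resilience does a given preconditioner cost?*

The natural Lyapunov function is the distance in the preconditioned norm. Converting it to a fixed norm loses the condition number. A spectral decomposition is unavailable, since the regularizers and the consensus penalty are nonsmooth.

### C. Contributions

1. We replace the polynomial factor of [1] by $1+\frac14\ln\chi$, where $\chi$ is at most the condition number of the preconditioner (Theorem 1). A *sweep attack* shows that, for the Euclidean penalty, this is optimal up to the additive term 1 (Theorem 2).
2. We identify the spectral quantity that governs each individual preconditioner. Theorem 1 gives the upper bound, and a *ratchet attack* gives the lower bound (Theorem 3).
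3. We prove an exponential tail bound and an averaging guarantee whose leading terms do not grow with the conditioning (Theorem 4).

The central estimate, Lemma 1, applies to preconditioned proximal-point steps with bounded errors on any strongly convex function.

### D. Organization

Section II fixes the model. Section III describes the algorithm and the attacks. Section IV states the results, Section V evaluates them on examples, and Section VI concludes. All proofs are in the Supplementary Material.

## II. Preliminaries

### A. Basic Notation

| Symbol | Definition |
|---|---|
| $\mathcal R,\ \mathcal B,\ N$ | the finite sets of reliable and Byzantine agents, and the size of $\mathcal R$ |
| $\Vert x\Vert,\ \Vert x\Vert_W$ | the Euclidean norm and $(x^\top Wx)^{1/2}$ |
| $p,\ q$ | the penalty exponent in $[1,\infty]$ and its conjugate |
| $c_p$ | $n^{\max\{0,1/p-1/2\}}$, the Euclidean radius of the unit $\ell_q$-ball in $\mathbb R^n$ |
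| $\sigma$ | a fixed odd Borel selection of the subdifferential of $\Vert\cdot\Vert_p$ |
| $W$ | $\mathbf{diag}\{W_i\}_{i\in\mathcal R}\succ0$, with eigenvalues $w_1\ge\dots\ge w_{nN}=:w$ |

A vector without an agent index is stacked over $\mathcal R$. For a matrix $X\succ0$, define

$$\operatorname{ind}(X):=\max\{J\ge0:\ X\text{ has at least }J\text{ eigenvalues}\ \ge e^{J}\lambda_{\min}(X)\}.$$

### B. Problem Formulation

The reliable agents minimize $\sum_{i\in\mathcal R}(f_i+r_i)$ over $\mathbb R^n$.

**Assumption 1 (Objectives).** Each $r_i$ is closed, proper, and convex. Each $f_i$ has a Lipschitz gradient, is $\mu$-strongly convex in $\|\cdot\|_{W_i}$, and is $m$-strongly convex in $\|\cdot\|$, where $m\ge\mu w>0$.

We call $\chi:=m/(\mu w)\ge1$ the *mismatch*.

**Remark 1.** Strong convexity and smoothness as assumed in [1] imply Assumption 1, since $m=\mu w$ is always valid. Given any valid $m$, one may take $\mu=m/w_1$, which makes $\chi$ the condition number of $W$. A preconditioner that fits the curvature allows a larger $\mu$ and hence a smaller $\chi$.

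### C. Time-Varying Network Model

Let $\mathcal F_k$ be the history before round $k$, and let $\mathbb E_k:=\mathbb E[\cdot\mid\mathcal F_k]$.

**Assumption 2 (Random links).** The undirected graph of round $k$ is independent of $\mathcal F_k$ and contains the edge $\{i,j\}$ with probability $\omega_{ij}$.

The expected numbers of reliable and Byzantine neighbors of agent $i$ are $a_i:=\sum_{j\in\mathcal R}\omega_{ij}$ and $b_i:=\sum_{j\in\mathcal B}\omega_{ij}$.

Byzantine messages are arbitrary and may differ between recipients. They may depend on the history, the current graph and sketches, and private randomness. They may not depend on future draws.

### D. Resilient Consensus Problem Setup

Write $f(x):=\sum_if_i(x_i)$ and $r(x):=\sum_ir_i(x_i)$. For $\phi>0$, let $x^*$ minimize

$$F:=f+r+P,\qquad P(x):=\phi\sum_{\{i,j\}\subseteq\mathcal R}\omega_{ij}\|x_i-x_j\|_p .$$

Theorem 1 of [1] gives conditions under which every block of $x^*$ solves the original problem. Our results hold for all $\phi>0$. The natural unit of error is

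$$\rho:=\beta/m,\qquad \beta:=\phi c_p\Big(\sum_{i\in\mathcal R}b_i^2\Big)^{1/2}.$$

## III. Algorithm and Attack Development

### A. Connection to Existing Work

We analyze *RED-SEGA* [1] without modification. Agent $i$ draws a sketch $S_{i,k}$ with weight $\theta_{i,k}>0$ and forms $M_{i,k}:=S_{i,k}(S_{i,k}^\top W_i^{-1}S_{i,k})^\dagger S_{i,k}^\top$. It receives $x^i_{j,k}$ from each current neighbor $j\in\mathcal N_{i,k}$, where $x^i_{j,k}=x_{j,k}$ if $j$ is reliable. Starting from fixed $x_0$ and $h_0$, it computes

$$\begin{aligned}
h_{i,k+1}&=h_{i,k}+W_i^{-1}M_{i,k}\big(\nabla f_i(x_{i,k})-h_{i,k}\big),\\
g_{i,k}&=h_{i,k}+\theta_{i,k}(h_{i,k+1}-h_{i,k}),\\
d_{i,k}&=g_{i,k}+\phi\sum_{j\in\mathcal N_{i,k}}\sigma(x_{i,k}-x^i_{j,k}),\\
x_{i,k+1}&=\mathbf{prox}^{W_i}_{\alpha_k,r_i}\{x_{i,k}-\alpha_kW_i^{-1}d_{i,k}\}.
\end{aligned}\tag{1}$$

Here $\mathbf{prox}^{W}_{\alpha,r}\{x\}$ minimizes $r(z)+\|z-x\|_W^2/(2\alpha)$ over $z$.

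**Assumption 3 (Sketches).** The pair $(S_{i,k},\theta_{i,k})$ is independent of $\mathcal F_k$, and its law does not depend on $k$. Moreover, $\mathbb E[\theta_{i,k}M_{i,k}]=W_i$ and $\mathbb E[\theta_{i,k}^2M_{i,k}]$ is finite.

For example, one may sample uniformly from an orthonormal eigenbasis of $W_i$ and take $\theta_{i,k}=n$.

### B. Reference Sequence

The mean Byzantine force on agent $i$ is

$$u_{i,k}:=-\phi\,\mathbb E_k\sum_{j\in\mathcal N_{i,k}\cap\mathcal B}\sigma(x_{i,k}-x^i_{j,k}).$$

It satisfies $\|u_{i,k}\|_q\le\phi b_i$, so $\|u_k\|\le\beta$. For the analysis, we define

$$y_0=x^*,\qquad y_{k+1}=\arg\min_y\Big\{F(y)-\langle u_k,y\rangle+\frac{\|y-y_k\|_W^2}{2\alpha_k}\Big\}.\tag{2}$$

For a constant force $u$ and a constant step-size, $y_k$ converges to the minimizer of $F-\langle u,\cdot\rangle$. That point does not depend on $W$ and lies within distance $\rho$ of $x^*$. When $\rho>0$, we therefore define the *amplification* of an instance by

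$$\mathcal A:=\limsup_{\alpha\downarrow0}\ \sup_{\text{attacks}}\ \limsup_{k\to\infty}\frac{\mathbb E\|x_k-x^*\|^2}{\rho^2},$$

where the step-size is constant and equal to $\alpha$.

### C. Development of the Attacks

Call $\hat u\in\mathbb R^n$ *admissible* if $\|c_p\hat u\|_q\le1$. Every extreme point of the unit $\ell_q$-ball is the gradient of $\|\cdot\|_p$ at some point of differentiability. Hence, for admissible $\hat u$, there is a finitely supported random vector $\xi$ with $\mathbb E\sigma(\xi)=c_p\hat u$.

> **Algorithm 1: Steering attack.**
> **Input:** a deterministic admissible sequence $\hat u_0,\hat u_1,\dots$
> **In round $k$:** draw $\xi_k$ independently, with $\mathbb E\sigma(\xi_k)=c_p\hat u_k$. Every Byzantine neighbor of agent $i$ sends it $x_{i,k}+\xi_k$.

This attack produces $u_{i,k}=\phi c_pb_i\hat u_k$. We use two choices of input.

- The *sweep* pushes the slowest eigendirection first and then moves to faster ones. Earlier displacements have no time to decay, so they accumulate.
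- The *ratchet* moves one fast direction back and forth at increasing speed. A polyhedral regularizer stores the work of each stroke in the slow directions.

## IV. Theoretical Analysis

### A. Convergence Analysis

Define

$$\Lambda:=\min\Big\{1+\tfrac14\ln\chi,\ \min_{0\le J<nN}\Big(2J+\tfrac72+\tfrac14\ln\frac{w_{J+1}}{w}\Big)\Big\}.\tag{3}$$

For $J=\operatorname{ind}(W)$ we have $w_{J+1}<e^{J+1}w$. Consequently,

$$\Lambda\le\tfrac94\operatorname{ind}(W)+\tfrac{15}4.\tag{4}$$

**Lemma 1 (Peak error).** Let $F$ be any closed proper function that is $m$-strongly convex in $\|\cdot\|$ and $\mu$-strongly convex in $\|\cdot\|_W$, with $m\ge\mu w$ and minimizer $x^*$. For arbitrary $\alpha_k>0$ and $\|u_k\|\le\beta=m\rho$, the sequence (2) satisfies

$$\|y_k-x^*\|^2\le\frac2m\big(F(y_k)-F(x^*)\big)\le\Lambda\rho^2\qquad\text{for all }k.$$

*Proof.* See Section A of the Supplementary Material.

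Set $\varepsilon_0:=1$ and $\varepsilon_{k+1}:=(1-\mu\alpha_k/2)\varepsilon_k+\alpha_k^2$. A constant step-size gives $\varepsilon_k\le(1-\mu\alpha/2)^k+2\alpha/\mu$. The choice $\alpha_k=c/(k+k_0)$ with $c>2/\mu$ gives $\varepsilon_k=O(1/k)$.

**Lemma 2 (Tracking error).** Under Assumptions 1–3, there are constants $\bar\alpha,C>0$, independent of the attack and the step-sizes, with the following property. If $\alpha_k$ is nonincreasing and $\alpha_0\le\bar\alpha$, then $\mathbb E\|x_k-y_k\|^2\le C\varepsilon_k$ for all $k$.

*Proof.* See Section B.

**Theorem 1 (Upper bound).** Under the conditions of Lemma 2, every attack and every $k$ satisfy

$$\big(\mathbb E\|x_k-x^*\|^2\big)^{1/2}\le\rho\sqrt\Lambda+\sqrt{C\varepsilon_k}.\tag{5}$$

In particular, $\mathcal A\le\Lambda$. Each reliable agent also satisfies

$$\big(\mathbb E\|x_{i,k}-x_i^*\|^2\big)^{1/2}\le\frac{\phi c_p(b_i+2a_i)}{m}\sqrt{\tfrac94\operatorname{ind}(W_i)+\tfrac{15}4}+\sqrt{C\varepsilon_k}.\tag{6}$$

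*Proof.* See Section C.

**Remark 2.** Scale $W$ so that $w=1$. The squared-error floor $\Gamma_2/\gamma$ of [1, Theorem 2] is then at least $32\chi^2\rho^2$, and it remains positive without Byzantine agents. That floor is stated in the $W$-norm. Ours is $\chi\rho^2$ in the $W$-norm (Section G) and $\Lambda\rho^2$ in the Euclidean norm. With a decaying step-size and no Byzantine agents, (5) gives exact convergence for every $W$, which [1] proves for $W=\mathbf I$. The constants $\bar\alpha$ and $C$ depend on $W$ and are not optimized here.

### B. Resilience Analysis

In this subsection the network is arbitrary, subject to $b_i=b>0$ for all $i$. This includes the Erdős–Rényi model used in the experiments of [1]. All agents share one preconditioner $W_0$. The penalty $\phi$ is arbitrary, as are the sketches satisfying Assumption 3.

**Theorem 2 (Sweep attack).** Let $f_i=\frac m2\|\cdot\|^2$ and $r_i=0$. For every $\chi>1$, there is a matrix $W_0$ with condition number at most $\chi$ such that

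$$\mathcal A\ge\Big(\frac4{\ln\chi}+\frac{2.2}{n}\Big)^{-1}\qquad\text{if }p=2.$$

For every $p\in[1,\infty]$ and $\chi\ge e$, there is such a matrix with $\mathcal A\ge\min\{n,\ln\chi\}/120$. When $p\ge2$, the matrix can be taken diagonal.

*Proof.* See Sections D and E.

**Theorem 3 (Ratchet attack).** Let $p=2$ and $f_i=\frac m2\|\cdot\|^2$. For **every** $W_0\succ0$, there is a finite polyhedral convex regularizer, common to all agents, for which

$$\mathcal A\ge\operatorname{ind}(W_0)/3200 .$$

*Proof.* See Sections D and F.

**Corollary 1 (Price of preconditioning).** Let $p=2$.

(i) The supremum of $\mathcal A$ over all instances with mismatch $\chi$ satisfies

$$\max\{1,\tfrac14\ln\chi\}\le\sup\mathcal A\le1+\tfrac14\ln\chi .$$

The same bounds hold over all instances in which $W$ has condition number at most $\chi$.

(ii) Fix the network and $W_0$, and put $c_{\mathcal G}:=\min\{N,(1+2\max_ia_i/b)^2\}$. The supremum over objectives satisfies

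$$\max\Big\{1,\frac{\operatorname{ind}(W_0)}{3200}\Big\}\le\sup\mathcal A\le c_{\mathcal G}\Big(\tfrac94\operatorname{ind}(W_0)+\tfrac{15}4\Big).$$

*Proof.* A constant unit input gives $\mathcal A\ge1$ on the objectives of Theorem 2, for every $W_0$. Part (i) follows from Theorem 1, Remark 1, and Theorem 2 with $n\to\infty$.

For (ii), let $H=\operatorname{ind}(\mathbf I_N\otimes W_0)$. At least $\lceil H/N\rceil$ eigenvalues of $W_0$ are at least $e^Hw$, so $H\le N\operatorname{ind}(W_0)$. Now apply (4)–(6) and Theorem 3. ∎

**Remark 3.** If Byzantine links make up a fixed fraction of each agent's expected links, then $c_{\mathcal G}$ is bounded uniformly in $N$. Both attacks also succeed against small decaying step-sizes with divergent sum, as Section D shows.

The next result shows that the attacker cannot sustain these peaks.

**Theorem 4 (Rare peaks and averaging).** Let Assumptions 1–3 hold, with $\rho>0$ and $\alpha_k=\alpha\le\bar\alpha$. For every attack, $s\ge1$, and $t>0$,

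$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb P\big(\|x_k-x^*\|\ge\rho\sqrt s+t\big)\le e^{1-s}+\frac{2C\alpha}{\mu t^2}.$$

Moreover, the local time averages $\hat x:=\frac1K\sum_{l=k+1}^{k+K}x_l$ satisfy

$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\le\rho\sqrt{1+\frac1{\mu\alpha K}}+\sqrt{C\Big(\big(1-\tfrac{\mu\alpha}2\big)^k+\tfrac{2\alpha}\mu\Big)} .$$

*Proof.* See Section G.

**Remark 4.** A window of $\lceil1/(\mu\alpha)\rceil$ iterations is of the same order as the time constant of the algorithm. Averaging over it reduces the squared-error floor to at most $2\rho^2$ for every $W$, with no additional communication.

## V. Numerical Illustration

The following values are evaluated from the formulas above. They are not simulations. The table gives squared-error floors for $p=2$ in units of $\rho^2$.

| $\chi$ | Guarantee from [1] | Theorem 1 | Theorem 2, $n\to\infty$ |
|---|---|---|---|
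| $10^2$ | $\ge3.2\times10^5$ | 2.16 | 1.15 |
| $10^4$ | $\ge3.2\times10^9$ | 3.31 | 2.30 |
| $10^8$ | $\ge3.2\times10^{17}$ | 5.61 | 4.60 |

Preconditioners with the same condition number can have different prices. The matrix $\mathbf{diag}(\kappa,1,\dots,1)$ has index at most 1, so its price on a fixed network is bounded uniformly in $\kappa$ and $n$. The matrix $\mathbf{diag}(\kappa,\dots,\kappa,1)$ has index $\min\{n-1,\lfloor\ln\kappa\rfloor\}$, so its price is of order $\ln\kappa$ in high dimension.

## VI. Conclusions

Preconditioning reduces the resilience of *RED-SEGA* by a logarithmic factor. For the Euclidean penalty, the worst-case factor is $\frac14\ln\chi$ up to an additive 1. The price of an individual shared preconditioner is of order $1+\operatorname{ind}(W_0)$, and averaging removes it. We have not determined the exact additive term, the leading constant for $p\ne2$, or whether the network factor $c_{\mathcal G}$ is necessary.

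## Supplementary Material

### A. Proof of Lemma 1

If $\beta=0$, then $y_k\equiv x^*$. Otherwise, replace $y,F,u_k,W,\alpha_k$ by

$$\frac{y-x^*}{\rho},\qquad\frac{F-F(x^*)}{m\rho^2},\qquad\frac{u_k}\beta,\qquad\frac Ww,\qquad\frac{m\alpha_k}w .$$

This preserves (2). Now $\min F=F(0)=0$, $W\succeq\mathbf I$, and $\|u_k\|\le1$. The function $F$ is 1-strongly convex in $\|\cdot\|$ and $\chi^{-1}$-strongly convex in $\|\cdot\|_W$.

Put $E:=2F$ and $E_k:=E(y_k)$. Since $\|y_k\|^2\le E_k$, it suffices to prove $E_k\le\Lambda$.

**Part I: One-step inequality.** Optimality in (2) gives

$$s_{k+1}:=u_k-W(y_{k+1}-y_k)/\alpha_k\in\partial F(y_{k+1}).$$

For $z\in\operatorname{dom}F$, strong convexity and $2t-t^2\le1$ yield

$$\begin{aligned}
\|y_{k+1}-z\|_W^2-\|y_k-z\|_W^2&\le2\alpha_k\langle u_k-s_{k+1},y_{k+1}-z\rangle\\
&\le\alpha_k\big(1+E(z)-E_{k+1}\big).
\end{aligned}\tag{7}$$

**Part II: A Lyapunov function over all scales.** A single Moreau envelope is a known Lyapunov function [12]. We use a maximum over a family of them. Put $F_0:=F$ and, for $\tau>0$,

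$$F_\tau(y):=\min_z\big\{F(z)+\|y-z\|_W^2/(2\tau)\big\}.$$

Let $z$ be the minimizer and $\nu:=(y-z)/\tau$. We use the following standard facts. Each $F_\tau$ is convex. For $y\in\operatorname{dom}F$, the map $\tau\mapsto F_\tau(y)$ is continuous on $[0,\infty)$. For $\tau>0$,

$$\nabla F_\tau(y)=W\nu\in\partial F(z),\qquad\partial_\tau F_\tau(y)=-\tfrac12\|\nu\|_W^2 .$$

Define the increasing $C^1$ function

$$\psi(\tau):=\begin{cases}\tau/(2+2\tau),&0\le\tau\le1,\\ \frac14+\frac18\ln\tau,&\tau\ge1.\end{cases}$$

Fix $\bar\tau\ge1$ and set

$$V(y):=\max_{0\le\tau\le\bar\tau}\{F_\tau(y)+\psi(\tau)\}.$$

Call $y$ *terminal* if $\bar\tau$ attains this maximum. We claim that $V(y_{k+1})\le V(y_k)$ whenever $y:=y_{k+1}$ is not terminal. Let $\tau<\bar\tau$ be a maximizer at $y$, and write $s:=s_{k+1}$. It suffices to show $F_\tau(y)\le F_\tau(y_k)$.

Suppose first that $\tau=0$. The subgradient inequality gives $F_t(y)\ge F(y)-\frac t2\|s\|_{W^{-1}}^2$. Maximality at 0 then forces $\frac t2\|s\|_{W^{-1}}^2\ge\psi(t)$ for small $t>0$. Letting $t\downarrow0$, we get $\|s\|_{W^{-1}}\ge1\ge\|u_k\|_{W^{-1}}$. Hence

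$$F(y)-F(y_k)\le\langle s,y-y_k\rangle=\alpha_ks^\top W^{-1}(u_k-s)\le0 .$$

Suppose next that $0<\tau<\bar\tau$. Stationarity gives $\|\nu\|_W^2=2\psi'(\tau)$. Strong monotonicity of $\partial F$ at $y$ and $z$ gives $\langle s-W\nu,\nu\rangle\ge\tau\|\nu\|^2$. By convexity of $F_\tau$,

$$\frac{F_\tau(y)-F_\tau(y_k)}{\alpha_k}\le\langle\nu,u_k-s\rangle\le\|\nu\|-\tau\|\nu\|^2-2\psi'(\tau).$$

If $\tau\ge1$, the right side is at most $\frac1{4\tau}-\frac1{4\tau}=0$. If $\tau<1$, then $\|\nu\|\le\|\nu\|_W=\frac1{1+\tau}\le\frac1{2\tau}$. The function $t-\tau t^2$ increases on $[0,\frac1{2\tau}]$, so the right side is at most

$$\frac1{1+\tau}-\frac\tau{(1+\tau)^2}-\frac1{(1+\tau)^2}=0 .$$

This proves the claim.

The point $y_0=0$ is terminal. If $l$ is the last terminal index not exceeding $k$, then $F(y_k)\le V(y_k)\le V(y_l)$. That is,

$$E_k\le2F_{\bar\tau}(y_l)+\tfrac12+\tfrac14\ln\bar\tau.\tag{8}$$

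**Part III: The first bound in (3).** Take $\bar\tau=\chi$. At the terminal point $y_l$, the derivative of $F_\tau(y_l)+\psi(\tau)$ at $\chi$ is nonnegative. Thus $\|\nu\|_W^2\le1/(4\chi)$. Since $W\nu\in\partial F(z)$, strong convexity in the $W$-norm gives $F(z)\le\frac\chi2\|\nu\|_W^2$. Therefore

$$F_\chi(y_l)=F(z)+\tfrac\chi2\|\nu\|_W^2\le\tfrac14,$$

and (8) gives $E_k\le1+\frac14\ln\chi$.

**Part IV: The second bound in (3).** The use of last visits, midpoints, and obtuse angles is due to [11]. The additional step here is that strong convexity absorbs all but $J$ directions.

Fix $J$ and let $\kappa$ be the $(J+1)$-th largest eigenvalue of the normalized $W$. Let $Z$ be the span of its top $J$ eigenvectors. Fix an index $K$. For $0\le j\le J+1$, let $k_j$ be the last $k\le K$ with $E_k\le2j$, and put

$$v_j:=y_K-y_{k_j},\qquad t_j:=\sum_{k_j\le k<K}\alpha_k .$$

We claim that $t_{J+1}<\kappa$. Suppose not. Then $t_j\ge\kappa$ for all $j$. For $i<j$, let $z$ be the midpoint of $y_{k_i}$ and $y_{k_j}$. Strong convexity gives

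$$E(z)\le2j-1-\tfrac14\|v_i-v_j\|^2 .$$

Sum (7) over $k_j\le k<K$, where $E_{k+1}>2j$. This yields

$$\langle v_i,v_j\rangle_W=\|y_K-z\|_W^2-\|y_{k_j}-z\|_W^2<-\tfrac\kappa4\|v_i-v_j\|^2 .$$

The components in $Z^\perp$ satisfy

$$\langle v_i^\perp,v_j^\perp\rangle_W\ge-\tfrac14\|v_i^\perp-v_j^\perp\|_W^2\ge-\tfrac\kappa4\|v_i-v_j\|^2 .$$

Hence the $J+2$ components in $Z$ have pairwise negative $W$-inner products. A $J$-dimensional inner-product space contains at most $J+1$ such vectors. This contradiction proves the claim.

Now sum (7) from $k_{J+1}$ with $z=y_{k_{J+1}}$. We obtain $\|y_K-z\|_W^2\le t_{J+1}<\kappa$, and so

$$2F_\kappa(y_K)\le E(z)+\|y_K-z\|_W^2/\kappa\le2J+3 .$$

This holds for every $K$. Applying (8) with $\bar\tau=\kappa$ gives $E_k\le2J+\frac72+\frac14\ln\kappa$. ∎

### B. Proof of Lemma 2

We use the original scaling, with $F(x^*)=0$. By Lemma 1, $y_k$ and $F(y_k)$ are bounded by deterministic constants. All penalty terms are also bounded. Put

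$$e_k:=\mathbb E\|x_k-y_k\|_W^2,\qquad H_k:=\mathbb E\|h_k\|_W^2,\qquad\Delta_k:=y_{k+1}-y_k .$$

The constants $C_1,C_2,\dots$ below depend on neither the attack nor the step-sizes.

**Sketches.** Assumption 3 implies $\mathbb EM_{i,k}\succeq\eta W_i$ for some $\eta\in(0,1]$. Indeed, a null vector of $\mathbb EM_{i,k}$ would also be a null vector of $\mathbb E[\theta_{i,k}M_{i,k}]$. As in [5], $W_i^{-1}M_{i,k}$ is a $W_i$-orthogonal projector. Hence

$$H_{k+1}\le(1-\eta)H_k+\mathbb E\|\nabla f(x_k)\|_W^2\le(1-\eta)H_k+C_1(1+e_k).\tag{9}$$

Assumption 3 also gives $\mathbb E_kg_k=\nabla f(x_k)$ and $\mathbb E\|g_k\|^2=O(1+e_k+H_k)$.

**Contraction.** Since $\sigma$ is odd, $\mathbb E_kd_k=\nabla f(x_k)+\pi_k-u_k$ for some $\pi_k\in\partial P(x_k)$. The point $y_{k+1}$ is $\mathcal F_k$-measurable. By the subdifferential sum rule,

$$y_{k+1}=\mathbf{prox}^W_{\alpha_k,r}\{y_k-\alpha_kW^{-1}d_k'\},\qquad d_k':=\nabla f(y_{k+1})+\pi_k'-u_k,$$

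for some $\mathcal F_k$-measurable $\pi_k'\in\partial P(y_{k+1})$. Put $\delta_k:=\mathbb E_kd_k-d_k'$. Strong monotonicity gives

$$\langle\delta_k,x_k-y_{k+1}\rangle\ge\mu\|x_k-y_{k+1}\|_W^2\ge\tfrac\mu2\|x_k-y_k\|_W^2-\mu\|\Delta_k\|_W^2 .$$

Also, $-2\alpha_k\langle\delta_k,\Delta_k\rangle\le\alpha_k^2\|\delta_k\|_{W^{-1}}^2+\|\Delta_k\|_W^2$. The proximal map is nonexpansive in the $W$-norm. Therefore, if $2\mu\alpha_k\le1$,

$$\begin{aligned}
e_{k+1}&\le e_k-2\alpha_k\mathbb E\langle\delta_k,x_k-y_k\rangle+\alpha_k^2\mathbb E\|d_k-d_k'\|_{W^{-1}}^2\\
&\le(1-\mu\alpha_k)e_k+2\mathbb E\|\Delta_k\|_W^2+C_2\alpha_k^2(1+e_k+H_k).
\end{aligned}\tag{10}$$

**Movement of the reference sequence.** The subgradient inequality at $y_{k+1}$ gives $\|\Delta_k\|_W^2\le\alpha_k\big(F(y_k)-F(y_{k+1})+\langle u_k,\Delta_k\rangle\big)$. By Young's inequality,

$$\|\Delta_k\|_W^2\le2\alpha_k\big(F(y_k)-F(y_{k+1})\big)+\alpha_k^2\beta^2/w.\tag{11}$$

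**Combination.** Define

$$U_k:=e_k+4\alpha_k\mathbb EF(y_k)+(2C_2/\eta)\alpha_k^2H_k .$$

Since $\alpha_{k+1}\le\alpha_k$, inequalities (9)–(11) give

$$U_{k+1}\le(1-\mu\alpha_k+C_3\alpha_k^2)e_k+4\alpha_k\mathbb EF(y_k)+\Big(1-\frac\eta2\Big)\frac{2C_2}\eta\alpha_k^2H_k+C_3\alpha_k^2 .$$

Take $\bar\alpha:=\min\{1/(2\mu),\,\eta/\mu,\,\mu/(2C_3)\}$. Because $F(y_k)$ is bounded, it follows that

$$U_{k+1}\le(1-\mu\alpha_k/2)U_k+C_4\alpha_k^2 .$$

Thus $e_k\le\max\{U_0,C_4\}\varepsilon_k$. Finally, $U_0$ is bounded for $\alpha_0\le\bar\alpha$, and $\mathbb E\|x_k-y_k\|^2\le e_k/w$. ∎

### C. Proof of Theorem 1

Lemma 1 holds on every sample path. Lemma 2 and Minkowski's inequality therefore give (5).

For (6), choose $\pi^*\in\partial P(x^*)$ with $-\pi^*\in\nabla f(x^*)+\partial r(x^*)$. Then $x_i^*$ minimizes $f_i+r_i+\langle\pi_i^*,\cdot\rangle$. The block $y_{i,k}$ obeys (2) for this function, with matrix $W_i$ and force $u_{i,k}-\pi'_{i,k}+\pi_i^*$.

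The $i$-th block of any subgradient of $P$ has $\ell_q$-norm at most $\phi a_i$. This force therefore has Euclidean norm at most $\phi c_p(b_i+2a_i)$. Apply Lemma 1 and (4) to the block, and then apply Lemma 2. ∎

### D. Reduction for Theorems 2 and 3

Rescaling $W_0$ only rescales the step-size, so assume $\lambda_{\min}(W_0)=1$. Let $R\ge0$ be a finite convex function with $R(0)=0$. Put $\rho_0:=\rho/\sqrt N$ and

$$f_i(x)=\tfrac m2\|x\|^2,\qquad r_i(x)=m\rho_0^2R(x/\rho_0).$$

Then $x^*=0$. At every consensual point, $0\in\partial P$. Under Algorithm 1, the reference sequence is therefore the deterministic sequence $y_k=\rho_0\,1_N\otimes v_k$, where

$$W_0\frac{v_{k+1}-v_k}{m\alpha_k}\in\hat u_k-v_{k+1}-\partial R(v_{k+1}),\qquad v_0=0.\tag{12}$$

In particular, $\|y_k\|=\rho\|v_k\|$.

Call $A$ *reachable* if the following holds for every $\epsilon>0$. For every sequence of sufficiently small step-sizes with divergent sum, some finite admissible input drives (12) to a point with $\|v\|\ge\sqrt A-\epsilon$.

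If $A$ is reachable, then $\mathcal A\ge A$. To see this, note that zero input drives $v_k$ to 0, and that each step of (12) is nonexpansive in the $W_0$-norm. After each peak, the attacker waits until $\|v_k\|_{W_0}\le\epsilon$ and then steers as if from 0. Thus $\|v_k\|\ge\sqrt A-2\epsilon$ infinitely often. Lemma 2 transfers this to $x_k$, because $\limsup_k\varepsilon_k\le2\lim_k\alpha_k/\mu$.

### E. Proof of Theorem 2

The construction is a quantitative, finite-dimensional version of the classical failure of maximal regularity for bounded inputs [13].

Take $R=0$ and orthonormal vectors $e_1,\dots,e_J$. Put $\ell:=(\ln\chi)/J$ and $\lambda_j:=e^{-(j-1)\ell}$. Let $W_0e_j=e_j/\lambda_j$, and let $W_0$ be the identity on the orthogonal complement. Its condition number is at most $\chi$.

In these coordinates, (12) is the implicit Euler scheme for $\dot v^j=\lambda_j(\hat u^j-v^j)$. For continuous inputs, the scheme converges on bounded intervals as the steps vanish. Let $G(t):=(\lambda_je^{-\lambda_jt})_{j\le J}$, and apply an admissible input $U(t)$ at time $T-t$. Then

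$$\sqrt J\,\|v(T)\|\ge\sum_jv^j(T)=\int_0^T\langle G(t),U(t)\rangle\,dt .$$

Letting $T\to\infty$ shows that $J^{-1}\big(\int_0^\infty\langle G,U\rangle\,dt\big)^2$ is reachable.

The sum of a nonnegative unimodal function over a grid of spacing $\ell$ is at most its integral divided by $\ell$, plus its maximum. Applying this in the variable $\ln(\lambda_jt)$ gives

$$t^2\|G(t)\|^2\le\frac1{4\ell}+e^{-2},\qquad t\|G(t)\|_1\le\frac1\ell+e^{-1}.$$

Direct integration gives $\int_0^\infty t\|G(t)\|^2dt=J/4$.

**Case $p=2$.** Take the standard basis, $J=n$, and $U=G/\|G\|$. Then

$$\int_0^\infty\|G\|\,dt=\int_0^\infty\frac{t\|G\|^2}{t\|G\|}\,dt\ge\frac n4\Big(\frac1{4\ell}+e^{-2}\Big)^{-1/2}.$$

Hence $(4/\ln\chi+16e^{-2}/n)^{-1}$ is reachable, and $16e^{-2}<2.2$.

**General $p$.** Let $n_0$ be the largest power of two not exceeding $n$, and put $J:=\min\{n_0,\lfloor\ln\chi\rfloor\}$. Then $\ell\ge1$ and $J\ge\frac12\min\{n,\ln\chi\}$.

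For $p\ge2$, use standard basis vectors. For $p<2$, use normalized columns of a Hadamard matrix of order $n_0$, padded with zeros. In both cases each $e_j/\sqrt2$ is admissible. So is their convex combination $U=G/(\sqrt2\|G\|_1)$. We have

$$\int_0^\infty\langle G,U\rangle\,dt\ge\frac{J}{4\sqrt2\,(1+e^{-1})}.$$

Hence $J/60$ is reachable. ∎

### F. Proof of Theorem 3

We prescribe a polygonal trajectory and then construct a convex function that realizes it. Polyhedral examples with geometrically shrinking stages also appear in [11].

Let $H:=\operatorname{ind}(W_0)$. We may assume $H\ge1$, and we put $J:=\lceil H/8\rceil$. Let $\mathbf e$ be a unit eigenvector with eigenvalue 1, and let $Z$ be the span of the top $J$ eigenvectors. Then $Z\perp\mathbf e$, and the eigenvalues on $Z$ are at least $e^H\ge36^{2(J-1)}$.

**Part I: The trajectory.** For $1\le j\le J$, put

$$T_j:=36^{2(J-j)},\qquad\eta:=\frac1{5\sqrt J},\qquad\delta_j:=\frac{(-1)^{j-1}+\eta}4,\qquad c_j:=\sum_{l\le j}\delta_l,$$

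with $c_0:=0$. Note that $|\delta_j|\le0.3$.

Let $\Gamma$ have unit diagonal and off-diagonal entries $-3^{-|j-l|}$. It is strictly diagonally dominant, hence positive definite. We can therefore choose $z_1,\dots,z_J\in Z$ with

$$\langle z_j,z_l\rangle_{W_0}=\tfrac1{128}\sqrt{T_jT_l}\,\Gamma_{jl}.$$

Define edges $D_j:=\delta_j\mathbf e+z_j$ and vertices $Q_j:=\sum_{l\le j}D_l$, with $Q_0:=0$. Define slopes

$$\gamma_j:=-c_{j-1}\mathbf e+\zeta_j,\qquad\zeta_1:=0,\qquad\zeta_j:=-W_0z_j/T_j\quad(j\ge2).$$

For $j\ge2$,

$$128\,\langle\zeta_j,z_l\rangle=\begin{cases}12^{\,j-l},&l<j,\\-1,&l=j,\\108^{\,j-l},&l>j.\end{cases}$$

**Part II: Convexity.** For $l<j$, we have $\langle\zeta_l,z_l\rangle\le0$, and therefore

$$\langle\gamma_j-\gamma_l,D_l\rangle\ge-0.09(j-l)+12^{\,j-l}/128\ge0.\tag{13}$$

For $k>j$, put $L:=k-j+1$ and $\varsigma:=\sum_{l=j}^k(-1)^{l-1}\in\{0,\pm1\}$. Then

$$\begin{aligned}
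-\sum_{l=j+1}^k(c_{l-1}-c_{j-1})\delta_l&=\frac12\Big[\sum_{l=j}^k\delta_l^2-\Big(\sum_{l=j}^k\delta_l\Big)^2\Big]\\
&=\frac{L-\varsigma^2-(L-1)(2\eta\varsigma+\eta^2L)}{32}\ \ge\ \frac{k-j}{64}.
\end{aligned}$$

The last step uses $2\eta+\eta^2L\le0.44$. For $l>j$ we also have $\langle\zeta_l-\zeta_j,z_l\rangle\ge-1/64$. Hence

$$\sum_{l=j+1}^k\langle\gamma_l-\gamma_j,D_l\rangle\ge0.\tag{14}$$

Set

$$\varphi_k:=\sum_{l\le k}\langle\gamma_l,D_l\rangle,\qquad A_j(v):=\varphi_j+\langle\gamma_j,v-Q_j\rangle,\qquad R:=\max_jA_j .$$

We have $A_j(Q_k)=\varphi_k$ for $k\in\{j-1,j\}$. For $k>j$, the difference $\varphi_k-A_j(Q_k)$ is the sum in (14). For $k<j-1$, it is the sum of the left side of (13) over $k<l<j$. Thus $A_j(Q_k)\le\varphi_k$ for all $j$ and $k$.

It follows that $R=A_j$ on the segment $[Q_{j-1},Q_j]$, so $\gamma_j\in\partial R$ there. Since $A_1\equiv0$, we also have $R\ge0=R(0)$.

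**Part III: The input.** By (12), traversing segment $j$ at constant velocity in time $T$ is achieved by the input $W_0D_j/T+v+\gamma_j$, where $v$ is the next point.

For $j\ge2$ and $T=T_j$, this input equals

$$(\delta_j/T_j)\,\mathbf e+(v-c_{j-1}\mathbf e).$$

Its $\mathbf e$-component has magnitude at most $0.6$. Its $Z$-component has norm at most

$$36^{-(J-1)}\sum_l\|z_l\|_{W_0}\le\frac{36}{35\sqrt{128}}<0.1 .$$

On the first segment, $\gamma_1=0$ and $\|v\|\le0.4$. We traverse it slowly enough that the input has norm at most $0.7$.

All inputs therefore have norm at most $0.7$. Rounding each duration up to a whole number of sufficiently small steps keeps them admissible. The trajectory ends at $Q_J$, and

$$\|Q_J\|\ge c_J\ge\eta J/4=\sqrt J/20 .$$

So $J/400\ge H/3200$ is reachable. ∎

### G. Proof of Theorem 4

We use the normalization of Section A and write $\tilde\alpha:=m\alpha/w$.

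**Tail bound.** The argument is a stopping-time argument in the manner of [14]. Fix $a\ge0$ and split $\{1\le k\le K:E_k>a\}$ into maximal runs. Each run follows an index $l$ with $E_l\le a$. Summing (7) over the run with $z=y_l$ gives $\sum(E_k-a-1)\le0$ on that run.

Define $\Phi(a):=\frac1K\sum_{k=1}^K(E_k-a)_+$. Adding the inequalities over all runs gives

$$\Phi(a)\le\tfrac1K\#\{k:E_k>a\}.$$

The right side is at most 1, and it equals $-\Phi'(a)$ for almost every $a$. Hence $\Phi(a)\le e^{-a}$, and

$$\tfrac1K\#\{k:E_k\ge s\}\le\Phi(s-1)\le e^{1-s}.$$

Lemma 2 and Markov's inequality give the first claim.

**Averaging.** This is an energy-gain estimate of the kind used in [9]. Apply (7) with $z=0$, and use $E_{k+1}\ge\|y_{k+1}\|_W^2/\chi$. Then

$$(1+\tilde\alpha/\chi)\|y_{k+1}\|_W^2\le\|y_k\|_W^2+\tilde\alpha .$$

By induction, $\|y_k\|_W^2\le\chi$. Summing (7) with $z=0$ over the window now gives

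$$\frac1K\sum_{l=k+1}^{k+K}\|y_l\|^2\le1+\frac\chi{\tilde\alpha K}=1+\frac1{\mu\alpha K}.$$

Jensen's inequality, Minkowski's inequality, and Lemma 2 complete the proof. ∎
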